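# Exact regularized magic and sharper conversion limits for the Strange and Norrell states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate at which one magic state can be exchanged for another is a basic quantity in the resource theory of non-stabilizer states. Wang, Wilde, and Su proved that the qutrit Norrell state yields the Strange state at a rate of at most $\log(3/2)/\log(5/3)\approx0.794$, although both have maximal mana. In this paper, we determine that rate. Under asymptotically non-generating operations, the class they consider, it equals $\log(9/4)/\log3\approx0.738$. Our tool is a *code norm*, which we prove to be multiplicative on positive operators for qudits of odd prime dimension. It gives a single-letter formula for the regularized relative entropy of magic of states with a multiplicity-free Clifford symmetry that is compatible with complex conjugation, including all depolarized Strange states. Finally, we show that stabilizer operations convert the Strange state to the Norrell state at a rate of at most $\frac12\log_23\approx0.792$, improving the known bound of one. Stabilizer operations therefore cannot turn either state into the other at unit rate.

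***Introduction.***—Clifford circuits can be protected against noise, but they become universal only when supplied with non-stabilizer states [1]. These states are expensive to prepare, so it matters how many copies of one can be obtained from many copies of another.

The resource theory of Veitch *et al.* [2] makes this question precise. Its most extreme qutrit examples are the Strange state $\mathbb S$ and the Norrell state $\mathbb N$, which both maximize the mana. Wang, Wilde, and Su [3] separated them using the thauma measures. Their main theorem is

$$R(\mathbb N\to\mathbb S)\le\frac{\log(3/2)}{\log(5/3)}\approx0.794,\tag{1}$$

where $R$ is the rate under asymptotically non-generating operations. This rate is a ratio of regularized relative entropies of magic [4], by the generalized quantum Stein's lemma [5,6]. The obstacle to evaluating it is that the relative entropy of magic is not additive on $\mathbb S$ [2,7]. Additivity for noisy Strange states is known for a Wigner-function relaxation of the free set [8].

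Under stabilizer operations, magic-state conversion is irreversible, as Regula and Lami proved [9]. For $\mathbb S\to\mathbb N$, the best earlier upper bound that we know is one, a special case of [10, Theorem 2].

In this paper, we replace (1) by an exact value and lower the second bound to $\frac12\log_23$ (Theorem 5). Both earlier bounds are attained by channels with non-negative Wigner function (Appendix G), so an improvement must use more of the stabilizer structure.

Our method builds on the *stabilizer alignment* of Bravyi *et al.* [11], who treated pure states of qubits. Mixed-state additivity results for qubits appear in [7]. We prove multiplicativity for all positive operators on qudits, and complement it with a matching construction for symmetric mixed states. For the pure Strange state, our overlap estimate can also be derived from Green's theorem on parity and quadratic polynomials modulo three [12] (see Appendix D). Our converse for stabilizer operations uses the counting of Kraus operators by rank due to Li *et al.* [10, Lemma 2].

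***Stabilizer codes and conversion rates.***—All systems consist of qudits of one odd prime dimension $d$. We write $|A|$ for the dimension of a system $A$, take logarithms to base two, and abbreviate $|\psi\rangle\langle\psi|$ to $\psi$. The convex hull of the pure stabilizer states is $\mathrm{STAB}$. A *code projector with $s$ checks* is an operator $U(|0\rangle\langle0|^{\otimes s}\otimes I)U^\dagger$ with $U$ Clifford. The identity and the pure stabilizer states are included.

Stabilizer operations (SO) are built from Clifford unitaries, preparations and measurements in the computational basis, discarding, classical randomness, and feed-forward. They are *completely stabilizer preserving*, meaning that $\Lambda\otimes\mathrm{id}$ maps STAB into STAB. A channel $\Lambda$ is *$\delta$-non-generating* if for each $\sigma\in\mathrm{STAB}$ there is $\sigma'\in\mathrm{STAB}$ with $\Lambda(\sigma)\le(1+\delta)\sigma'$.

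The rate $R(\rho\to\xi)$ is the supremum of all $r$ such that

$$\big\|\Lambda_n(\rho^{\otimes n})-\xi^{\otimes\lfloor rn\rfloor}\big\|_1\to0$$

for some $\delta_n$-non-generating channels $\Lambda_n$ with $\delta_n\to0$. Requiring $\Lambda_n\in\mathrm{SO}$ defines $R_{\rm SO}\le R$. The regularized relative entropy of magic is

$$R^\infty_{\mathcal M}(\rho):=\lim_{n\to\infty}\frac1n\min_{\sigma\in\mathrm{STAB}}D(\rho^{\otimes n}\|\sigma).$$

By [4–6], whenever the numerator and denominator are positive,

$$R(\rho\to\xi)=R^\infty_{\mathcal M}(\rho)/R^\infty_{\mathcal M}(\xi).\tag{2}$$

The proofs of our numbered results do not use (2).

***The code norm.***—For $M\ge0$, define

$$F(M):=\max_{\sigma\in\mathrm{STAB}}\operatorname{Tr}\sigma M,\qquad \Gamma(M):=\max_\Pi\frac{\|\Pi M\Pi\|_2}{\sqrt{\operatorname{Tr}\Pi}},$$

where $\Pi$ ranges over code projectors and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We call $\Gamma$ the *code norm*. Rank-one projectors show that $F\le\Gamma$, and a pure state is aligned in the sense of [11] when equality holds. A code projector on one qudit has rank $1$ or $d$, so in that case

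$$\Gamma(M)=\max\big\{F(M),\ \|M\|_2/\sqrt d\big\}.\tag{3}$$

**Proposition 1.** *For all $M,M'\ge0$,*

$$\Gamma(M\otimes M')=\Gamma(M)\Gamma(M'),\qquad F(M\otimes M^T)=\Gamma(M)^2.$$

*Consequently $F(M^{\otimes n})\le\Gamma(M)^n$. Equality holds for even $n$ if $M^T$ is Clifford equivalent to $M$.*

The proof is in Appendix B.

***Regularized magic of symmetric states.***—We call a state $\rho$ *symmetric* if there is a group of Clifford unitaries with the following properties.

1. Its commutant contains $\rho$ and is spanned by mutually orthogonal projectors $E_1,\dots,E_k$.
2. Some Clifford unitary $C$ satisfies $E_i^T=CE_iC^\dagger$ for all $i$.

The second condition is automatic when the $E_i$ are real. For such states the regularization can be removed.

**Proposition 2.** *Every state $\rho$ satisfies*

$$R^\infty_{\mathcal M}(\rho)\ge\sup_{M>0}\big\{\operatorname{Tr}\rho\log M-\log\Gamma(M)\big\}.\tag{4}$$

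*If $\rho$ is symmetric, equality holds, and $M$ may be restricted to the span of the $E_i$. In particular, $R^\infty_{\mathcal M}(\psi)=-\log\Gamma(\psi)$ for a symmetric pure state $\psi$.*

Appendix C contains the proof. We apply the formula to the qutrit states

$$|\mathbb S\rangle=\frac{|1\rangle-|2\rangle}{\sqrt2},\qquad|\mathbb N\rangle=\frac{|1\rangle+|2\rangle}{\sqrt2},\qquad|T\rangle=\frac{\zeta|0\rangle+|1\rangle+\zeta^{-1}|2\rangle}{\sqrt3},$$

where $\zeta=e^{2\pi i/9}$. The Norrell state is written in [3] as $(-|0\rangle+2|1\rangle-|2\rangle)/\sqrt6$. The inverse shift $X^{-1}$ followed by the Hadamard gate takes it to our representative. We also consider the depolarized states $\mathbb S_\varepsilon:=(1-\varepsilon)\mathbb S+\varepsilon(I-\mathbb S)/2$.

**Proposition 3.** *We have $\Gamma(\mathbb S)=1/\sqrt3$, $\Gamma(\mathbb N)=2/3$, and*

$$R^\infty_{\mathcal M}(\mathbb S)=\frac12\log3,\qquad R^\infty_{\mathcal M}(\mathbb N)=\log\frac32,\qquad R^\infty_{\mathcal M}(T)=2\log\frac3{1+2\cos(2\pi/9)}.$$

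*With $h$ the binary entropy,*

$$R^\infty_{\mathcal M}(\mathbb S_\varepsilon)=\begin{cases}\frac12\big[\log3-\varepsilon-h(\varepsilon)\big],&0\le\varepsilon\le\frac2{27},\\[2pt]\log\frac53-\varepsilon\log5,&\frac2{27}\le\varepsilon\le\frac16,\\[2pt]1-h(\varepsilon),&\frac16\le\varepsilon\le\frac12,\\[2pt]0,&\frac12\le\varepsilon\le1.\end{cases}$$

See Appendix D. The value for $\mathbb N$ is due to [3], which gives lower bounds for $\mathbb S$ and $T$. Through (2), the proposition determines $R$ between any two of its non-stabilizer states. The linear segment parallels the formula of Audenaert *et al.* [13] for Werner states relative to states with positive partial transpose.

***A converse for stabilizer operations.***—The ratio (2) exceeds one when the input has more magic than the target. Stabilizer operations obey a second constraint, which is useful in exactly this situation.

**Proposition 4.** *Let $\rho$ be a state on $A$. Let $\xi$ be a pure state on $B$ that is not an eigenvector of any non-identity Weyl operator. Suppose that $\xi\le\lambda\tau$ with $\tau\in\mathrm{STAB}$ and $\lambda<|B|$. Then there is $\kappa<1$, depending only on $\xi$, such that*

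$$\operatorname{Tr}\big[\xi^{\otimes m}\Lambda(\rho^{\otimes n})\big]\le d^{\,t}\big(|A|\,\Gamma(\rho)\big)^n\Big(\frac\lambda{|B|}\Big)^m+\kappa^t\tag{5}$$

*for every completely stabilizer-preserving channel $\Lambda$ and every integer $t\ge0$. Hence*

$$R_{\rm SO}(\rho\to\xi)\le\frac{\log\big(|A|\,\Gamma(\rho)\big)}{\log(|B|/\lambda)}.\tag{6}$$

The proof, in Appendix E, runs each branch of the protocol backwards. Stabilizer states that overlap well with the target then become stabilizer states that overlap well with the input, and Proposition 1 limits that overlap.

***Conversion between the states of maximal mana.***—We can now state the main result.

**Theorem 5.** *Under asymptotically non-generating operations,*

$$R(\mathbb N\to\mathbb S)=\frac1{R(\mathbb S\to\mathbb N)}=\frac{\log(9/4)}{\log3}=0.7381\ldots\tag{7}$$

*Under stabilizer operations, and more generally under completely stabilizer-preserving channels,*

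$$R_{\rm SO}(\mathbb N\to\mathbb S)\le\frac{\log(9/4)}{\log3},\qquad R_{\rm SO}(\mathbb S\to\mathbb N)\le\frac12\log_23=0.7924\ldots\tag{8}$$

*In each case, at any rate above the stated value, the fidelity with the target decays exponentially in the number of input copies.*

Appendix F gives the proof. Equation (7) is the optimal form of (1). Equation (8) shows that the two states are incomparable under stabilizer operations: although $\mathbb S$ has more regularized magic than $\mathbb N$, it cannot replace $\mathbb N$ copy for copy. A round trip returns at most a fraction $\log_2(3/2)\approx0.585$ of the initial states.

***Conclusions.***—The code norm determines the regularized relative entropy of magic of symmetric states. This gives the exact Norrell-to-Strange rate under asymptotically non-generating operations. The channels that attain this rate are not claimed to be stabilizer operations, and the exact values of the two rates in (8) remain open. A natural next question is whether $R_{\rm SO}(\mathbb N\to\mathbb S)$ is strictly smaller than (7).

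---

# Supplemental Material

The appendices prove the statements of the main text in order.

## Appendix A: The stabilizer formalism and a normal form for codes

We use the following standard facts; see, for example, [14]. Let $\omega=e^{2\pi i/d}$, $X|j\rangle=|j+1\rangle$, and $Z|j\rangle=\omega^j|j\rangle$. The Weyl operators $T_v$, $v\in\mathbb F_d^{2n}$, satisfy $T_vT_w=\omega^{[v,w]/2}T_{v+w}$ for a symplectic form $[\cdot,\cdot]$. Each symplectic map $g$ is implemented by a Clifford unitary sending $T_v$ to $T_{gv}$. The code projectors with $s$ checks are exactly the operators

$$\Pi=d^{-s}\sum_{v\in G}\chi(v)T_v,\tag{A1}$$

where $G$ is an $s$-dimensional isotropic subspace and $\chi$ is a character of $G$. Conjugation by a suitable Weyl operator makes $\chi$ trivial.

The Clifford group is finite up to phases and closed under complex conjugation. Applying $\langle0|$ to one qudit of a pure stabilizer state gives a multiple, possibly zero, of a pure stabilizer state.

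The next lemma is a form of the tripartite decomposition in [15,16]. We include a proof for completeness. For systems of equal dimension $q$, write $|\Phi\rangle=q^{-1/2}\sum_i|ii\rangle$.

**Lemma A.** *Every code projector on $AB$ can be brought by a Clifford unitary $U_A\otimes U_B$ to the form*

$$|0\rangle\langle0|_{A_0B_0}\otimes\Phi_{A_1B_1}\otimes\sum_x|xx\rangle\langle xx|_{A_2B_2}\otimes I_{A_3B_3},\tag{A2}$$

*where $A=A_0A_1A_2A_3$, $B=B_0B_1B_2B_3$, $|A_1|=|B_1|$, and $|A_2|=|B_2|$. Some factors may be trivial.*

**Proof.** Let $G_A$ and $G_B$ consist of the vectors of $G$ supported on $A$ and on $B$, and write $G=G_A\oplus G_B\oplus G'$. By isotropy, $\beta(v,w):=[v_A,w_A]=-[v_B,w_B]$ on $G$. This alternating form vanishes whenever one argument lies in $G_A\oplus G_B$. Choose a basis of $G'$ consisting of mutually orthogonal hyperbolic pairs $e_i,f_i$ for $\beta$ and vectors $r_j$ in its radical.

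The map $v\mapsto v_A$ is injective on $G_A\oplus G'$. By Witt's extension theorem, a symplectic map on $A$ therefore sends

- a basis of $G_A$ to the labels of $Z$ on the qudits of $A_0$;
- the $A$-parts of $e_i,f_i$ to the labels of $X,Z$ on the $i$th qudit of $A_1$;
- the $A$-part of $r_j$ to the label of $Z$ on the $j$th qudit of $A_2$.

Do the same on $B$, with $Z^{-1}$ in place of $Z$ to account for the sign of $\beta$. Then make $\chi$ trivial with a Weyl operator, which is a product across $A$ and $B$. The checks are now $Z$ on $A_0$ and $B_0$, both $X\otimes X$ and $Z\otimes Z^{-1}$ on each pair in $A_1B_1$, and $Z\otimes Z^{-1}$ on each pair in $A_2B_2$. This is (A2). ∎

## Appendix B: Multiplicativity of the code norm and proof of Proposition 1

Product codes give $\Gamma(M\otimes M')\ge\Gamma(M)\Gamma(M')$. For the opposite inequality, let $M$ act on $A$ and $M'$ on $B$, and fix a code projector $\Pi$ on $AB$.

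Since $\Gamma$ is Clifford invariant, we may assume that $\Pi$ has the form (A2). Replacing $M$ by $\langle0|M|0\rangle_{A_0}$ preserves positivity and does not increase $\Gamma$, and likewise for $M'$. We may thus take $A_0$ and $B_0$ to be trivial. Put $p=|A_1|$, $q=|A_2|$, $a=|A_3|$, and $b=|B_3|$, so that $\operatorname{Tr}\Pi=qab$.

Define the blocks $M_{xy}=\langle x|M|y\rangle_{A_2}$ and $M'_{xy}=\langle x|M'|y\rangle_{B_2}$. In the orthonormal basis $|\Phi\rangle|xx\rangle|\alpha\beta\rangle$ of the code, $M\otimes M'$ has matrix elements

$$\frac1p\sum_{i,j}\langle i\alpha|M_{xy}|j\alpha'\rangle\,\langle i\beta|M'_{xy}|j\beta'\rangle.$$

Apply the Cauchy–Schwarz inequality to the sum over $(i,j)$, and then sum over the other indices. This gives

$$\|\Pi(M\otimes M')\Pi\|_2^2\le\frac1{p^2}\sum_{x,y}\|M_{xy}\|_2^2\,\|M'_{xy}\|_2^2.\tag{B1}$$

Positivity controls the off-diagonal blocks. Write $M'=L^\dagger L$ and $L_x=L|x\rangle_{B_2}$, so that $M'_{xy}=L_x^\dagger L_y$. Then

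$$\|M'_{xy}\|_2^2=\operatorname{Tr}\big[L_xL_x^\dagger L_yL_y^\dagger\big]\le\|M'_{xx}\|_2\,\|M'_{yy}\|_2\le pb\,\Gamma(M')^2.$$

The last step holds because $|x\rangle\langle x|_{B_2}\otimes I$ is a code projector of rank $pb$. The identity is also a code projector, so

$$\sum_{x,y}\|M_{xy}\|_2^2=\|M\|_2^2\le pqa\,\Gamma(M)^2.$$

Hence the right side of (B1) is at most $qab\,\Gamma(M)^2\Gamma(M')^2$. This proves multiplicativity.

Next, for a code projector $\Pi=U(|0\rangle\langle0|^{\otimes s}\otimes I)U^\dagger$, define

$$|\Phi_\Pi\rangle:=(\operatorname{Tr}\Pi)^{-1/2}\sum_{i,j}\Pi_{ij}|ij\rangle.$$

This is a stabilizer state, because it is $U\otimes\overline U$ applied to a product of states $|0\rangle$ and $|\Phi\rangle$. For any operators $Y$ and $Y'$,

$$\langle\Phi_\Pi|Y\otimes Y'^T|\Phi_\Pi\rangle=\operatorname{Tr}[\Pi Y\Pi Y']/\operatorname{Tr}\Pi.\tag{B2}$$

Taking $Y=Y'=M$ gives $F(M\otimes M^T)\ge\Gamma(M)^2$. Transposition permutes the code projectors, so $\Gamma(M^T)=\Gamma(M)$. Therefore $F(M\otimes M^T)\le\Gamma(M\otimes M^T)=\Gamma(M)^2$.

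Finally, $F(M^{\otimes n})\le\Gamma(M^{\otimes n})=\Gamma(M)^n$. If $M^T$ is Clifford equivalent to $M$ and $n$ is even, product states give $F(M^{\otimes n})\ge F(M\otimes M^T)^{n/2}=\Gamma(M)^n$. ∎

## Appendix C: The single-letter formula and proof of Proposition 2

**Lower bound.** For states $\rho,\sigma$ and $M>0$,

$$D(\rho\|\sigma)\ge\operatorname{Tr}\rho\log M-\log\operatorname{Tr}\sigma M.$$

This follows by measuring in an eigenbasis of $M$ and using data processing and Jensen's inequality. Apply it to $\rho^{\otimes n}$, $M^{\otimes n}$, and any $\sigma\in\mathrm{STAB}$. Proposition 1 then gives (4).

For the upper bound, let $\rho$ be a symmetric state on $A$. Let $c$ be the supremum in (4) restricted to the span of the $E_i$. Taking $M=I$ shows $c\ge0$, and the lower bound shows $c\le\log|A|$. It suffices to prove $R^\infty_{\mathcal M}(\rho)\le c$.

**The dual problem.** Put $x_i=\operatorname{Tr}\rho E_i$. By (B2), measuring $\{E_i\}$ on both halves of the stabilizer state $|\Psi_\Pi\rangle:=(I\otimes C^\dagger)|\Phi_\Pi\rangle$ gives the distribution

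$$Q_\Pi(i,j)=\operatorname{Tr}[\Pi E_i\Pi E_j]/\operatorname{Tr}\Pi.$$

For $M=\sum_i2^{y_i}E_i$, we have $\Gamma(M)^2=\max_\Pi\sum_{i,j}Q_\Pi(i,j)2^{y_i+y_j}$.

Let $\mu$ range over probability distributions on the finite set of triples $(\Pi,i,j)$ with $Q_\Pi(i,j)>0$. Denote its first marginal by $\mu(\Pi)$, and set

$$f(\mu)=\frac12\sum_{\Pi,i,j}\mu(\Pi,i,j)\log\frac{\mu(\Pi,i,j)}{\mu(\Pi)Q_\Pi(i,j)},\qquad z_i(\mu)=\frac12\sum_{\Pi,j}\big[\mu(\Pi,i,j)+\mu(\Pi,j,i)\big].$$

The function $f$ is continuous, and it is convex by the log-sum inequality. The Gibbs variational principle gives $\log\Gamma(M)=\max_\mu\{y\cdot z(\mu)-f(\mu)\}$. Therefore

$$c=\sup_{y\in\mathbb R^k}\min_\mu\big\{f(\mu)+y\cdot(x-z(\mu))\big\}=\min\{f(\mu):z(\mu)=x\}.$$

The exchange of supremum and minimum is Sion's theorem [17]. It applies because the objective is continuous, affine in $y$, and convex in $\mu$, and $\mu$ ranges over a compact convex set. Fix a minimizer $\mu$.

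**A stabilizer state on $n$ copies.** Fix $\delta\in(0,1)$, and put

$$N(\Pi,i,j)=\Big\lfloor(1-\delta)\frac n2\,\mu(\Pi,i,j)\Big\rfloor,\qquad N_\Pi=\sum_{i,j}N(\Pi,i,j).$$

Prepare $N_\Pi$ copies of $\Psi_\Pi$ for each $\Pi$. Fill the remaining $\ell=n-2\sum_\Pi N_\Pi\le\delta n+O(1)$ sites with maximally mixed states. Consider measuring $\{E_i\}$ on all $n$ sites, and call the vector $\mathbf n=(n_1,\dots,n_k)$ of outcome counts the *type*.

Recall that $N$ independent samples from a distribution $Q$ on $k^2$ letters have a given admissible empirical distribution $P$ with probability at least $(N+1)^{-k^2}2^{-ND(P\|Q)}$ [18]. So, with probability at least $2^{-(1-\delta)nc-o(n)}$, the copies of $\Psi_\Pi$ give the outcome $(i,j)$ exactly $N(\Pi,i,j)$ times, for all $\Pi,i,j$. On this event, the letter $i$ occurs at most $(1-\delta)nx_i$ times on the paired sites, because $z(\mu)=x$.

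Call a type *good* if $n_i\ge(1-\delta)nx_i$ for all $i$. On the event above, any prescribed good type can be completed by some outcome string on the last $\ell$ sites. That string has probability at least $|A|^{-\ell}$. Thus every good type has probability at least $2^{-nc-o(n)}|A|^{-\ell}$.

Now twirl each site independently over the symmetry group, permute the sites uniformly at random, and mix the result in equal parts with $I/|A|^n$. This gives a state $\sigma_n\in\mathrm{STAB}$. Twirling and permuting preserve the distribution of the type. The type distribution $q$ of $\sigma_n$ therefore satisfies

$$q(\mathbf n)\ge\tfrac12\,2^{-nc-o(n)}|A|^{-\ell}\quad\text{for good }\mathbf n,\qquad q(\mathbf n)\ge\tfrac12|A|^{-n}\quad\text{for all }\mathbf n.$$

Both $\rho^{\otimes n}$ and $\sigma_n$ are permutation-invariant combinations of the projectors $E_{i_1}\otimes\dots\otimes E_{i_n}$. They are thus multiples of the identity on each type subspace. If $p$ is the type distribution of $\rho^{\otimes n}$, then

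$$\begin{aligned}D(\rho^{\otimes n}\|\sigma_n)=D(p\|q)&\le\sum_{\mathbf n}p(\mathbf n)\log\frac1{q(\mathbf n)}\\&\le1+nc+o(n)+\big[\ell+n\,p(\text{not good})\big]\log|A|.\end{aligned}$$

By the law of large numbers, $p(\text{not good})\to0$. Hence $R^\infty_{\mathcal M}(\rho)\le c+\delta\log|A|$, and we let $\delta\to0$.

**Pure states.** A symmetric pure state $\psi$ is one of the $E_i$. The objective in (4) is scale invariant, so we may take $M=\psi+M_\perp$, with $M_\perp\ge0$ supported orthogonally to $\psi$. The objective is then $-\log\Gamma(M)$. The norm $\Gamma$ is continuous and monotone on positive operators, so the supremum is $-\log\Gamma(\psi)$. ∎

## Appendix D: The Strange, Norrell, and $T$ states, and proof of Proposition 3

The twelve pure stabilizer states of a qutrit are the three basis states and the nine states

$$|s_{ab}\rangle=(|0\rangle+\omega^a|1\rangle+\omega^b|2\rangle)/\sqrt3.$$

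Their squared overlaps with $\mathbb S$ and $\mathbb N$ are as follows.

| Stabilizer state | $\mathbb S$ | $\mathbb N$ |
|---|---|---|
| basis state $0$ | $0$ | $0$ |
| basis states $1$ and $2$ | $1/2$ | $1/2$ |
| $s_{ab}$ with $a=b$ | $0$ | $2/3$ |
| $s_{ab}$ with $a\ne b$ | $1/2$ | $1/6$ |

**Strange and Norrell states.** Since $1/2<1/\sqrt3<2/3$, equation (3) gives $\Gamma(\mathbb S)=1/\sqrt3$ and $\Gamma(\mathbb N)=2/3$. The parity $|j\rangle\mapsto|-j\rangle$ and the gate $\operatorname{diag}(1,\omega,\omega)$ are commuting Clifford unitaries. Their joint eigenspaces are spanned by the real vectors $|0\rangle$, $|\mathbb N\rangle$, and $|\mathbb S\rangle$, respectively. Both states are therefore symmetric, and Proposition 2 gives their values.

**$T$ state.** The Clifford unitary $X\operatorname{diag}(1,1,\omega)$ has the non-degenerate eigenvectors $Z^j|T\rangle$. The Clifford permutation $|x\rangle\mapsto|2-x\rangle$ sends each of them to its complex conjugate, up to a phase. So $T$ is symmetric.

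Each number $3\langle s_{ab}|T\rangle$ is a sum of three distinct ninth roots of unity. Such a sum has the largest modulus when the roots are consecutive, as they are for $a=b=0$. The basis states have overlap $1/3$. Hence $F(T)=(1+2\cos(2\pi/9))^2/9\approx0.712$. This exceeds $1/\sqrt3$, so $\Gamma(T)=F(T)$.

**Depolarized Strange state.** Add the Hadamard gate to the two generators used for $\mathbb S$. It commutes with parity and does not preserve the line through $|0\rangle$. The commutant is then spanned by $\mathbb S$ and $I-\mathbb S$. With $M_t=\mathbb S+t(I-\mathbb S)$, Proposition 2 gives

$$R^\infty_{\mathcal M}(\mathbb S_\varepsilon)=\sup_{t>0}\{\varepsilon\log t-\log\Gamma(M_t)\}.$$

By (3) and the table,

$$\Gamma(M_t)=\max\Big\{\sqrt{\tfrac{1+2t^2}3},\ \tfrac{1+t}2,\ t\Big\}.$$

The squares of the first two entries differ by $(5t-1)(t-1)/12$. The three entries are thus maximal on $(0,\frac15]$, $[\frac15,1]$, and $[1,\infty)$, respectively.

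As a function of $\log t$, the quantity $\log\Gamma(M_t)$ is convex. Its slopes on these intervals are

$$\frac{2t^2}{1+2t^2}\in\Big(0,\frac2{27}\Big],\qquad\frac t{1+t}\in\Big[\frac16,\frac12\Big],\qquad1.$$

The supremum is attained where $\varepsilon$ is a subgradient. In the four ranges of Proposition 3, this happens at

$$t=\sqrt{\frac\varepsilon{2(1-\varepsilon)}},\qquad t=\frac15,\qquad t=\frac\varepsilon{1-\varepsilon},\qquad t=1,$$

with $t\to0$ when $\varepsilon=0$. Substitution gives the stated formula. ∎

*Relation to Green's theorem.* For a polynomial $q$ of degree at most two over $\mathbb F_3$, the stabilizer state $|q\rangle=3^{-n/2}\sum_x\omega^{q(x)}|x\rangle$ satisfies

$$\operatorname{Tr}\big[\mathbb S^{\otimes n}|q\rangle\langle q|\big]=\Big(\frac23\Big)^n\,\Big|2^{-n}\sum_{x\in\{\pm1\}^n}x_1\cdots x_n\,\omega^{q(x)}\Big|^2.$$

Green [12] proved that the last modulus is at most $(\sqrt3/2)^{\lceil n/2\rceil}$. Every pure stabilizer state takes the form $|q\rangle$ after Hadamard gates on suitable qutrits, and these gates fix $\mathbb S$. This is a second route to $F(\mathbb S^{\otimes n})\le3^{-n/2}$.

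## Appendix E: The converse bound and proof of Proposition 4

**Overlap of the target with a code.** Let $B$ consist of $b$ qudits. By hypothesis, $\eta:=\max_{u\ne0}|\operatorname{Tr}T_u\xi|<1$. Put $\kappa=((1+\eta)/2)^{1/(2b)}$. We claim that every code projector $\Pi$ with $s$ checks satisfies

$$\operatorname{Tr}\Pi\xi^{\otimes m}\le\kappa^s.\tag{E1}$$

By (A1), the left side is at most $\mathbb E\,\eta^{w(v)}$, where $v$ is uniform on $G$ and $w(v)$ counts the copies of $B$ on which $v$ is non-zero. Choose $s$ of the $2bm$ coordinates onto which $G$ projects bijectively. These coordinates of $v$ are independent and uniform, and they meet at least $s/(2b)$ copies. In each such copy, independently, the chosen coordinates all vanish with probability at most $1/2$. Each such copy therefore contributes a factor of at most $(1+\eta)/2$, which proves (E1).

**Kraus operators.** The Choi state of $\Lambda$ lies in STAB. Decompose it into pure stabilizer states and apply Lemma A to each of them. For a rank-one projector, only the first two factors of (A2) are present. We obtain Kraus operators

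$$K_j=\sqrt{c_j}\,V_jU_j^\dagger,$$

where $U_j$ and $V_j$ are isometries from $\ell_j$ qudits into the input and output spaces. Each isometry appends qudits in the state $|0\rangle$ and applies a Clifford unitary.

The code projector $\Pi_j=V_jV_j^\dagger$ has $s_j=bm-\ell_j$ checks. Taking the trace of $\sum_jK_j^\dagger K_j=I$ gives $\sum_jc_jd^{\ell_j}=|A|^n$. Consequently,

$$\sum_{j:\,s_j\le t}c_j\le d^{\,t}\,\frac{|A|^n}{|B|^m}.\tag{E2}$$

**Branches with few checks.** The operator $U_jV_j^\dagger$ maps a pure stabilizer state to a pure stabilizer state times a scalar of modulus at most one. So $K_j^\dagger\tau^{\otimes m}K_j$ is a state in STAB times a factor of at most $c_j$. Using $\xi^{\otimes m}\le\lambda^m\tau^{\otimes m}$ and Proposition 1,

$$\operatorname{Tr}\big[\xi^{\otimes m}K_j\rho^{\otimes n}K_j^\dagger\big]\le\lambda^m\operatorname{Tr}\big[K_j^\dagger\tau^{\otimes m}K_j\,\rho^{\otimes n}\big]\le c_j\lambda^m\Gamma(\rho)^n.$$

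By (E2), the sum over $j$ with $s_j\le t$ is at most the first term of (5).

**Branches with many checks.** The operator $K_j\rho^{\otimes n}K_j^\dagger$ is supported on $\Pi_j$. For $s_j>t$, equation (E1) gives

$$\operatorname{Tr}\big[\xi^{\otimes m}K_j\rho^{\otimes n}K_j^\dagger\big]\le\operatorname{Tr}\big[\Pi_j\xi^{\otimes m}\big]\operatorname{Tr}\big[K_j\rho^{\otimes n}K_j^\dagger\big]\le\kappa^t\operatorname{Tr}\big[K_j\rho^{\otimes n}K_j^\dagger\big].$$

These terms sum to at most $\kappa^t$, which proves (5).

If $m=\lfloor rn\rfloor$ with $r$ larger than the right side of (6), take $t=\lfloor\alpha n\rfloor$ with $\alpha>0$ sufficiently small. Both terms of (5) then decay exponentially in $n$, so $r$ is not achievable. ∎

## Appendix F: Proof of Theorem 5

Write $\gamma_{\mathbb N}=2/3$ and $\gamma_{\mathbb S}=1/\sqrt3$. For $\psi\in\{\mathbb N,\mathbb S\}$, Propositions 1 and 3 give

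$$\operatorname{Tr}\sigma\psi^{\otimes n}\le\gamma_\psi^n\qquad\text{for all }\sigma\in\mathrm{STAB}.\tag{F1}$$

We also need states $\tau_{\psi,n}\in\mathrm{STAB}$ with

$$\psi^{\otimes n}\le2\gamma_\psi^{-n}\,\tau_{\psi,n}.\tag{F2}$$

For the Norrell state, $\tau:=\frac13\sum_as_{aa}=\frac23\mathbb N+\frac13|0\rangle\langle0|$ satisfies $\mathbb N\le\frac32\tau$, as in [3].

For the Strange state, let $|\Phi_\pm\rangle=3^{-1/2}\sum_j|j,\pm j\rangle$. Then $|\mathbb S\rangle^{\otimes2}=\frac{\sqrt3}2(|\Phi_+\rangle-|\Phi_-\rangle)$, and hence

$$\mathbb S^{\otimes2}\le3\cdot\frac{\Phi_++\Phi_-}2.$$

An unpaired copy satisfies $\mathbb S\le|1\rangle\langle1|+|2\rangle\langle2|$, which is twice a stabilizer state. Tensor products now give (F2).

Let $(\psi,\xi)$ be $(\mathbb N,\mathbb S)$ or $(\mathbb S,\mathbb N)$. Put $m=\lfloor rn\rfloor$ and $r_*=\log\gamma_\psi/\log\gamma_\xi$.

**Converse.** If $\Lambda$ is $\delta$-non-generating, then (F2) and (F1) give

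$$\operatorname{Tr}\big[\xi^{\otimes m}\Lambda(\psi^{\otimes n})\big]\le2\gamma_\psi^{-n}\operatorname{Tr}\big[\xi^{\otimes m}\Lambda(\tau_{\psi,n})\big]\le2(1+\delta)\gamma_\psi^{-n}\gamma_\xi^m.$$

For $r>r_*$ and bounded $\delta$, this decays exponentially.

**Achievability.** We use a measure-and-prepare channel of the kind employed by Brandão and Plenio [19]:

$$\Lambda(Y)=\operatorname{Tr}[\psi^{\otimes n}Y]\,\xi^{\otimes m}+\operatorname{Tr}[(I-\psi^{\otimes n})Y]\,\tau_{\xi,m}.$$

It maps $\psi^{\otimes n}$ exactly to $\xi^{\otimes m}$. For $\sigma\in\mathrm{STAB}$, (F1) and (F2) give

$$\Lambda(\sigma)\le\big(1+2\gamma_\psi^n\gamma_\xi^{-m}\big)\tau_{\xi,m}.$$

For $r<r_*$, the channel is therefore $\delta_n$-non-generating with $\delta_n\to0$. Thus $R(\psi\to\xi)=r_*$, which is (7).

**Stabilizer operations.** Completely stabilizer-preserving channels are $0$-non-generating, so the converse above gives the first bound in (8).

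For the second bound, apply Proposition 4 with $\rho=\mathbb S$, $\xi=\mathbb N$, and $\lambda=3/2$. Its hypothesis holds because every eigenvector of a non-identity qutrit Weyl operator is a stabilizer state, and $\mathbb N$ is not. Inequality (5) becomes

$$\operatorname{Tr}\big[\mathbb N^{\otimes m}\Lambda(\mathbb S^{\otimes n})\big]\le3^t\,3^{n/2}\,2^{-m}+\kappa^t.$$

As in Appendix E, the fidelity decays exponentially when $r>\frac12\log_23$. ∎

## Appendix G: The earlier bounds are attained by Wigner-positive channels

The following construction is that of [10, Lemma 3], up to a minor change, with the test operators of [3]. It is not needed for the proofs above.

Let $A_0$ be the parity operator, and let $A_u=T_uA_0T_u^\dagger$ be the phase-point operators. The Wigner function of $Y$ is proportional to $\operatorname{Tr}A_uY$. Set

$$Q_{\mathbb N}=\mathbb N+\tfrac13\mathbb S,\qquad Q_{\mathbb S}=\mathbb S+\tfrac15(I-\mathbb S),\qquad\nu=\tfrac15(2I-\mathbb S).$$

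The pair $(\operatorname{Tr}A_u\mathbb N,\operatorname{Tr}A_u\mathbb S)$ equals $(1,-1)$ at $u=0$ and $(\pm\frac12,\frac12)$ elsewhere. It follows that $|\operatorname{Tr}A_uQ_\psi|\le e_\psi$, with $e_{\mathbb N}=2/3$ and $e_{\mathbb S}=3/5$. It also follows that $|\operatorname{Tr}A_u\xi|=\frac53\operatorname{Tr}A_u\nu$ for $\xi\in\{\mathbb N,\mathbb S\}$.

The channel

$$Y\mapsto\operatorname{Tr}[Q_\psi^{\otimes n}Y]\,\xi^{\otimes m}+\operatorname{Tr}[(I-Q_\psi^{\otimes n})Y]\,\nu^{\otimes m}$$

sends $\psi^{\otimes n}$ to $\xi^{\otimes m}$. If $e_\psi^n\big(1+(5/3)^m\big)\le1$, it sends every phase-point operator to an operator with non-negative Wigner function. Such channels therefore achieve every rate below $\log(3/2)/\log(5/3)$ for $\mathbb N\to\mathbb S$, and every rate below one for $\mathbb S\to\mathbb N$. No converse that applies to all of them can give (8).
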